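\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{bm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{A Horizon-Independent Speed Limit for Distributed MPC in Coordinated Path-Following}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how fast the distributed model predictive control (MPC) scheme of Poghosyan et al.\ for time coordination can converge. Let $\lambda_2$ be the spectral gap of the normalized Laplacian of a fixed, undirected, connected communication network. We prove that the convergence factor per step is at least $1-2\lambda_2$, for every prediction horizon, every sampling period, and all positive weights, even without path-following errors. The constant $2$ is optimal: horizon $K=2$ with suitable weights attains $1-2\lambda_2+O(\lambda_2^2)$, uniformly over networks, whereas $K=1$ cannot do better than $1-\frac43\lambda_2$. Thus, to first order in $\lambda_2$, a second prediction step improves the best achievable rate and no further step does.

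In particular, a chain of $N$ vehicles has a time constant of at least order $N^2$ steps under every tuning. The limitation comes from comparing each new plan with the unshifted previous plans of the neighbors. If the transmitted value is extrapolated by one step, then $K=1$ with suitable weights reduces this order to $N$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{ime-critical} cooperative path-following assigns a scalar virtual time to each vehicle, so that coordinating a fleet amounts to synchronizing these scalars \cite{kaminer}. A distributed MPC (DMPC) algorithm for this task was introduced in \cite{game} and analyzed by Poghosyan, Manucharyan, Aramyan, Hovakimyan, and Bakaryan \cite{source}. At each step, every UAV plans its virtual time over a horizon of length $K$, staying close to the plans that its neighbors sent one step earlier.

For $K=1$, a small sampling period $h$, and a fixed connected network, \cite{source} proves local exponential convergence by decomposing the dynamics along the eigenvectors of the normalized Laplacian. Its simulations, which use complete graphs, show much faster coordination for longer horizons, and the analysis of $K>1$ is left open. This raises the question of how far the rate can be improved when the horizon, the sampling period, and the weights are all chosen freely.

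The known limits for consensus algorithms do not settle this question. Olshevsky and Tsitsiklis \cite{OT} proved that smooth averaging algorithms need order $N^2$ steps on a path, provided that each agent stores one scalar. With one more scalar, the decay rate improves from order $\lambda_2$ to order $\sqrt{\lambda_2}$ \cite{MGS,OCR}. Sarlette \cite{sarlette} showed that further memory of past states does not help when only bounds on the spectrum are known. Acceleration has also been obtained for second-order agents with memory \cite{DYC} and through predictive mechanisms \cite{zhang}. In the scheme of \cite{source}, an agent has inertia, stores $K+1$ scalars, and transmits an entire plan. One might therefore expect a good tuning to reach order $\sqrt{\lambda_2}$.

We show that no tuning does. On a fixed, undirected, connected network, the convergence factor $r_*$ (see Section~\ref{sec:pre}) satisfies
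\[
r_*\ge 1-2\lambda_2
\]
for all $K$, $h$, and positive weights; see Theorems~\ref{thm:unc} and~\ref{thm:main}. The bound is informative when $\lambda_2<1/2$, so it concerns poorly connected networks rather than the complete graphs simulated in \cite{source}. It is attained up to $O(\lambda_2^2)$ by $K=2$ (Theorem~\ref{thm:two}), but not by $K=1$ (Proposition~\ref{prop:one}). A small change in the transmitted message removes the obstruction (Proposition~\ref{prop:fix}). We are not aware of an earlier lower bound for this scheme that is uniform in the horizon.

We start from the modal decomposition of \cite{source}. Each mode now has $K+1$ eigenvalues, and the slowest need not be real. The key observation is that the coupling term of the mode with Laplacian eigenvalue $\lambda$ vanishes at the point $z=1-\lambda$ of the complex plane. This determines the product of the distances from that point to the closed-loop eigenvalues. We then use total positivity techniques \cite{karlin} to locate enough real eigenvalues to conclude that one of the distances is at most $\lambda$. We also check that such an eigenvalue is excited by the initialization that the algorithm actually uses.

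\section{Preliminaries}\label{sec:pre}

In this section, we recall the scheme of \cite{source} and define the quantity to be bounded.

\subsection{Virtual Time and the DMPC Scheme}

Let $\gamma_i$ be the virtual time of UAV $i$, $i=1,\dots,N$, and let $\delta_i(t)=\gamma_i(t)-t$. The goal is $\delta_i-\delta_j\to0$ and $\dot\delta_i\to0$. Fix $K\ge1$ and $h,w_1,w_2,w_3>0$. At step $k\ge1$, UAV $i$ minimizes
\begin{equation}\label{cost}
\begin{split}
&\frac{w_1}{|\mathcal N_i|}\sum_{j\in\mathcal N_i}\sum_{\tau=0}^K(\delta^k_{i,\tau}-\delta^{k-1}_{j,\tau})^2\\
&\qquad+w_2\sum_{\tau=0}^K(\dot\delta^k_{i,\tau})^2+w_3\sum_{\tau=0}^{K-1}(u^k_{i,\tau})^2,
\end{split}
\end{equation}
where $\mathcal N_i$ is its set of neighbors, subject to
\begin{equation}\label{dyn}
\begin{aligned}
\delta^k_{i,\tau+1}&=\delta^k_{i,\tau}+h\dot\delta^k_{i,\tau}+\tfrac{h^2}2u^k_{i,\tau},\\
\dot\delta^k_{i,\tau+1}&=\dot\delta^k_{i,\tau}+hu^k_{i,\tau},\\
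\delta^k_{i,0}&=\delta^{k-1}_{i,1}-\alpha_i^k,\qquad \dot\delta^k_{i,0}=\dot\delta^{k-1}_{i,1},
\end{aligned}
\end{equation}
and to the vehicle limits
\begin{equation}\label{limits}
\dot\delta_{i,\min}\le\dot\delta^k_{i,\tau}\le\dot\delta_{i,\max},\qquad |u^k_{i,\tau}|\le\ddot\gamma_{i,\max}.
\end{equation}
Here $\dot\delta_{i,\min}<0<\dot\delta_{i,\max}$, $\ddot\gamma_{i,\max}>0$, and $\alpha_i^k$ is the path-following correction. The plan at $k=0$ is the zero-input trajectory from $(\delta^0_{i,0},\dot\delta^0_{i,0})$. Dropping \eqref{limits} gives the \emph{unconstrained scheme}. Both schemes are invariant under adding a common constant to all $\delta_i$, so we allow initial values of either sign.

\begin{assumption}\label{ass:graph}
The communication graph has $N\ge2$ vertices and is fixed, undirected, and connected.
\end{assumption}

\begin{assumption}\label{ass:alpha}
Path-following is exact, that is, $\alpha_i^k=0$ for all $i$ and $k$.
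\end{assumption}

Assumption~\ref{ass:alpha} is a special case of the decaying errors allowed in \cite{source}, so our lower bounds also limit any guarantee for that class. With $L$ the Laplacian and $D$ the degree matrix, $D^{-1}L$ is diagonalizable with eigenvalues
\[
0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le2.
\]
Since its trace is $N$, we have $\lambda_N>1$.

\subsection{Convergence Factor}

Let $\mathcal E_0=\max_i\max\{|\delta^0_{i,0}|,|\dot\delta^0_{i,0}|\}$. We call $r\in(0,1)$ \emph{admissible} if there are $M,\nu>0$ such that, whenever $\mathcal E_0\le\nu$,
\begin{equation}\label{rate}
|\delta^k_{i,0}-\delta^k_{j,0}|+|\dot\delta^k_{i,0}|\le M\mathcal E_0\,r^k\quad\text{for all } i,j,k.
\end{equation}
The constants may depend on the network and on all parameters. The proofs in \cite{source} give an estimate of this form for $K=1$ and small $h$. The \emph{convergence factor} $r_*$ is the infimum of the admissible $r$, with $r_*=1$ if there are none.

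\section{Main Approach}\label{sec:modal}

In this section, we compute the response of one mode of the unconstrained scheme for an arbitrary horizon. Set
\[
\eta=w_1h^4/w_3,\qquad m=w_2h^2/w_3 .
\]
For any $h$, every pair $\eta,m>0$ is realized by some weights.

For a single UAV, write $x_\tau=\delta_{i,\tau}$, $v_\tau=h\dot\delta_{i,\tau}$, and $y=x_0+v_0/2$. Let $x=(x_1,\dots,x_K)^T$ and $v=(v_1,\dots,v_K)^T$. Then \eqref{dyn} gives $h^2u_{i,\tau}=v_{\tau+1}-v_\tau$ and
\begin{equation}\label{shift}
x^k=y^k\one+Cv^k,\quad v_0^k=v_1^{k-1},\quad y^k=y^{k-1}+v_1^{k-1},
\end{equation}
where $C$ is lower triangular, with $1/2$ on the diagonal and $1$ below it. Let $H$ be the positive definite tridiagonal matrix with diagonal $(2+m,\dots,2+m,1+m)$ and off-diagonal entries $-1$. The minimizer of \eqref{cost} is characterized by
\begin{equation}\label{opt}
Hv^k-v_0^ke_1+\eta C^T(x^k-\bar x^{k-1})=0,
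\end{equation}
where $\bar x^{k-1}$ is the average of the neighbors' previous plans.

Suppose that the initial data are proportional to an eigenvector $\psi$ of $D^{-1}L$ with eigenvalue $\lambda$. Then the variables of UAV $i$ equal $\psi_i$ times common \emph{modal} variables. These satisfy \eqref{shift} and \eqref{opt} with
\[
\bar x^{k-1}=\mu x^{k-1},\qquad \mu:=1-\lambda .
\]
The modal initial data are $(y^0,v_0^0)$, and $v^0=v_0^0\one$.

Let $R(s)=(H+sC^TC)^{-1}$, and define
\begin{gather*}
a(s)=s\,e_1^TR(s)C^T\one,\qquad b(s)=e_1^TR(s)\one,\\
c(s)=e_1^TR(s)e_1 .
\end{gather*}
We write $\hat f=\sum_{k\ge1}f^kz^{-k}$ and set
\[
W(z)=\sum_{k\ge0}v_1^kz^{-k},\qquad s=\eta\,\frac{z-\mu}{z}.
\]
For large $|z|$, \eqref{shift} gives $\hat v_0=W/z$ and $\hat y=(y^0+W)/(z-1)$, while \eqref{opt} gives
\[
(H+sC^TC)\hat v=\hat v_0e_1-s\hat y\,C^T\one+\frac{\mu s}{z-\mu}C^Tx^0 .
\]
Since $H\one=e_1+m\one$, we have $s\,e_1^TR(s)C^TC\one=1-c-mb$. Multiplying by $e_1^TR(s)$ therefore yields
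\[
\begin{split}
W-v_0^0={}&\frac{cW}z-\frac{a(y^0+W)}{z-1}\\
&+\frac{\mu}{z-\mu}\big[ay^0+(1-c-mb)v_0^0\big].
\end{split}
\]
Hence $W$ is the rational function
\begin{equation}\label{W}
W=\frac{z\big[-\lambda za\,y^0+(z-1)(z-\mu c-\mu mb)\,v_0^0\big]}{(z-\mu)F(z)},
\end{equation}
where
\begin{equation}\label{F}
F(z)=(z-1)\big(z-c(s)\big)+z\,a(s).
\end{equation}
At $z=\mu$ we have $s=0$. Thus $F(\mu)$ does not depend on the synchronization weight $w_1$, however large that weight is.

\section{Proof of the Speed Limit}\label{sec:proof}

We first treat the unconstrained scheme by locating a pole of \eqref{W}. We then show that the limits \eqref{limits} do not change the convergence factor.

\subsection{Unconstrained Case}

The functions $a,b,c$ are described by the eigenproblem
\begin{equation}\label{eig}
H\phi_j=\xi_jC^TC\phi_j,\qquad 0<\xi_1\le\dots\le\xi_K,
\end{equation}
where the $\phi_j$ are orthonormal for the inner product defined by $H$. Indeed,
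\begin{equation}\label{res}
R(s)=\sum_{j=1}^K\frac{\xi_j}{\xi_j+s}\,\phi_j\phi_j^T .
\end{equation}
Both $H^{-1}$ and $C^TC$ have positive entries. By the Perron--Frobenius theorem, we may take $\phi_1$ to have positive entries. Define
\[
\rho_j=\phi_{j,1}^2,\qquad \Theta_j=\frac{\xi_j\one^TC\phi_j}{\phi_{j,1}},\qquad \omega_j=\frac1{1+\Theta_j}.
\]
The first lemma shows that $\omega_j$ decreases with $j$, but not too quickly.

\begin{lemma}\label{lem:mono}
For every $K\ge1$ and $m>0$:
\begin{enumerate}
\item[(i)] $\phi_{j,1}\ne0$, the $\xi_j$ are distinct, and $\Theta_j>0$;
\item[(ii)] both $\omega_j$ and $\Gamma_j:=\dfrac{(1-\omega_j)^2}{\omega_j\xi_j}$ are nonincreasing in $j$;
\item[(iii)] if $K\ge2$, then $b(-\xi)<0$ for $\xi_1<\xi<\xi_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\xi>0$, consider the solutions $(y,v_0,v)$ of
\begin{equation}\label{free}
Hv-v_0e_1=\xi C^T(y\one+Cv).
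\end{equation}
We read them backward from the end of the horizon. Put $f_n=y+v_1+\dots+v_{K-n}$ for $0\le n\le K$, and $f_{K+1}=y-v_0$. Write $\Delta f_n=f_{n+1}-f_n$ and $\Sigma f_n=f_{n+1}+f_n$, with the convention $\Delta f_{-1}=\Delta f_0$. Row $K-n$ of \eqref{free} is
\[
\begin{split}
&\Delta f_{n+1}-2\Delta f_n+\Delta f_{n-1}\\
&\qquad=m\Delta f_n+\frac\xi4\Big(\Sigma f_n+2\sum_{i=0}^{n-1}\Sigma f_i\Big).
\end{split}
\]
Thus $f_0,f_1$ can be chosen freely and determine the solution. We extend it to all $n\ge0$ by the same recurrence.

The series $V_f=\sum_{n\ge0}\Delta f_nt^n$ and $X_f=\sum_{n\ge0}\Sigma f_nt^n$ satisfy
\begin{align*}
(1-t)^2V_f-(1-t)\Delta f_0&=mtV_f+\frac{\xi t(1+t)}{4(1-t)}X_f,\\
(1-t)X_f&=2f_0+(1+t)V_f .
\end{align*}
Setting $E=(1-t)^2-mt$ and $\Pi=(1-t)^2E-\frac\xi4t(1+t)^2$, we obtain
\[
\Pi V_f=(1-t)^3\Delta f_0+\tfrac\xi2t(1+t)f_0 .
\]
Let $Y$ and $Z$ be the solutions with $(Y_0,Y_1)=(0,1)$ and $(Z_0,Z_1)=(1,1)$. Then
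\begin{equation}\label{gf}
\begin{aligned}
\sum_nY_nt^n&=\frac{t(1-t)^2}{\Pi},\\
\sum_nZ_nt^n&=\frac1{1-t}+\frac{\xi t^2(1+t)}{2(1-t)\Pi}.
\end{aligned}
\end{equation}
Moreover, $X_Z=2(1-t)E/\Pi$, and
\begin{equation}\label{cross}
V_Z=\frac{\xi(1+t)}{2(1-t)^2}\sum_nY_nt^n,\quad
V_Y=\frac12\Big(1+\frac{mt}E\Big)X_Z .
\end{equation}

We claim that, for $f\in\{Y,Z\}$, $n\ge1$, and $0\le i\le n$,
\begin{equation}\label{ratio}
f_i/f_n\ \text{ is nonincreasing in }\xi .
\end{equation}
To see this, write $f_n=\sum_\ell f_{\ell,n}\xi^\ell$, using
\[
\frac1\Pi=\frac1{(1-t)^2E}\sum_{\ell\ge0}\xi^\ell\Big(\frac{t(1+t)^2}{4(1-t)^2E}\Big)^{\ell}.
\]
The two roots of $E$ are positive. Hence, by \eqref{gf}, each series $\sum_nf_{\ell,n}t^n$ is a positive multiple of a product of factors $t$, $1+t$, and $(1-\varsigma t)^{-1}$ with $\varsigma>0$. Increasing $\ell$ adds further factors of this type. In particular, $Y_n>0$ for $n\ge1$ and $Z_n>0$, and \eqref{cross} gives $\Delta Y_n>0$.

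Convolution preserves the class of nonnegative log-concave sequences without internal zeros \cite{karlin,hoggar}, so each sequence $(f_{\ell,n})_n$ is in this class. For $\ell'>\ell$, we have $f_{\ell',n}=\sum_i\chi_if_{\ell,n-i}$ with $\chi_i\ge0$, where terms with a negative index are zero. Therefore
\[
\begin{split}
T_{\ell\ell'}&:=f_{\ell',n+1}f_{\ell,n}-f_{\ell',n}f_{\ell,n+1}\\
&=\sum_i\chi_i\big(f_{\ell,n+1-i}f_{\ell,n}-f_{\ell,n-i}f_{\ell,n+1}\big)\ge0 .
\end{split}
\]
For $\tilde\xi>\xi$, it follows that
\[
\begin{split}
&f_{n+1}(\tilde\xi)f_n(\xi)-f_n(\tilde\xi)f_{n+1}(\xi)\\
&\qquad=\sum_{\ell<\ell'}\big(\tilde\xi^{\ell'}\xi^{\ell}-\tilde\xi^{\ell}\xi^{\ell'}\big)T_{\ell\ell'}\ge0,
\end{split}
\]
which proves \eqref{ratio}.

Now take $\xi=\xi_j$ and multiply \eqref{free} by $\phi_j^T$. Since $y=f_K$ and $v_0=-\Delta f_K$, we get
\begin{equation}\label{green}
\phi_{j,1}\Delta f_K=\xi_j(\one^TC\phi_j)f_K,\qquad f\in\{Y,Z\}.
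\end{equation}
If $\phi_{j,1}=0$, then $\one^TC\phi_j=0$. With $x=C\phi_j$, the right-hand side of row $\tau$ of \eqref{eig} is then $-\xi_j(\sum_{i<\tau}x_i+x_\tau/2)$. The rows successively give $\phi_{j,2}=\dots=\phi_{j,K}=0$, a contradiction. So no eigenvector has a zero first entry, and the eigenvalues are simple. By \eqref{green},
\[
\Theta_j=\frac{\Delta Y_K}{Y_K}=\frac{\Delta Z_K}{Z_K}>0\qquad\text{at }\xi=\xi_j,
\]
which proves (i).

Consequently, at $\xi=\xi_j$,
\[
\omega_j=\frac{Y_K}{Y_{K+1}},\qquad
\Gamma_j=\frac{\Delta Z_K}{\xi Y_K}\cdot\frac{\Delta Y_K}{Z_{K+1}} .
\]
By \eqref{cross}, the first factor of $\Gamma_j$ is a combination of the ratios $Y_i/Y_K$, $i\le K$, and the second is a combination of the ratios $Z_i/Z_{K+1}$, $i\le K+1$. The coefficients are nonnegative and independent of $\xi$. Thus (ii) follows from \eqref{ratio}.

Finally, suppose that $b(-\xi)=0$ for some $\xi\in(\xi_1,\xi_2)$. Then $y=0$, $v_0=1$, $v=R(-\xi)e_1$ is a nonzero solution of \eqref{free} with $f_0=f_K=0$. It must be a multiple of $Y$, which contradicts $Y_K>0$. By \eqref{res} and the positivity of $\phi_1$, we have $b(-\xi)\to-\infty$ as $\xi\downarrow\xi_1$. This proves (iii).
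\end{proof}

We also need a lower bound on $\rho_1$. Define
\[
c_K=1,\qquad c_{\tau-1}=\frac1{2+m-c_\tau},\quad \tau=K,\dots,1 .
\]
Then $0<c_0<\dots<c_K=1$. The vector with entries $c_0\cdots c_{\tau-1}$ solves $Hv=e_1$, so $c(0)=c_0$.

\begin{lemma}\label{lem:first}
If $2(1-c_0)\le1-\omega_1$, then
\[
\rho_1\ge(1+\omega_1)(c_0-\omega_1).
\]
\end{lemma}

\begin{proof}
Write $\omega=\omega_1$, $\theta=1-\omega$, $v=\phi_1$, $x=Cv$, and $v_0=x_0=0$. Let
\[
S_\tau=\xi_1\Big(\frac{x_\tau}2+\sum_{i>\tau}x_i\Big),\qquad 0\le\tau\le K.
\]
Since $v$ is positive, $x_\tau$ is increasing. As $S_{\tau-1}-S_\tau=\xi_1(x_{\tau-1}+x_\tau)/2$, the sequence $S_\tau$ is positive, decreasing, and concave.

Put $U_\tau=v_{\tau+1}-c_\tau v_\tau$ for $\tau<K$, and $U_K=0$. The normalization $v^THv=1$ and equation \eqref{eig} become
\begin{equation}\label{U}
\sum_{\tau=0}^{K-1}\frac{U_\tau^2}{c_\tau}=1,\qquad U_{\tau-1}=c_{\tau-1}(U_\tau+S_\tau).
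\end{equation}
Hence the ratios $q_\tau=U_\tau/S_\tau$ are nonnegative and satisfy
\[
q_{\tau-1}=p_\tau(1+q_\tau),\qquad p_\tau:=c_{\tau-1}\frac{S_\tau}{S_{\tau-1}},
\]
with $q_K=0$ and $q_0=1/\Theta_1=\omega/\theta$. Since $p_\tau\le c_{\tau-1}$, backward induction gives $mq_\tau\le1-c_\tau$. At $\tau=0$, the hypothesis yields
\begin{equation}\label{msmall}
m\omega\le\theta^2/2 .
\end{equation}

Next, we show that $p_\tau\le\omega$ implies $p_{\tau+1}\le\omega$ for $1\le\tau<K$. Write $\bar c=c_{\tau-1}$ and $\beta=1-\bar c$, so that $0\le\beta\le\theta/2$ and $\bar c>\omega$. By concavity,
\[
\frac{S_{\tau+1}}{S_\tau}\le2-\frac{S_{\tau-1}}{S_\tau}\le2-\frac{\bar c}\omega .
\]
Set $A=m/\bar c-\beta^2/\bar c^2$ and $B=(\theta-\beta)^2/\omega^2$. Then $c_\tau=\bar c(1+A)$ and $2-\bar c/\omega=(\omega/\bar c)(1-B)$, so
\[
p_{\tau+1}\le\omega(1+A)(1-B).
\]
Using $\theta-\beta\ge\beta$, $\bar c>\omega$, and \eqref{msmall}, we obtain
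\[
\begin{split}
\bar c\omega(B-A)&=\frac{\bar c}\omega(\theta-\beta)^2+\frac\omega{\bar c}\beta^2-m\omega\\
&\ge(\theta-\beta)^2+\beta^2-\theta^2/2\ge0 .
\end{split}
\]
Since $1+A>0$, this gives $p_{\tau+1}\le\omega(1-A^2)\le\omega$.

Thus there is $\tau_0\in\{0,\dots,K\}$ such that $p_\tau>\omega$ for $\tau\le\tau_0$ and $p_\tau\le\omega$ for $\tau>\tau_0$. Note that $q_0=\omega(1+q_0)$. Forward induction from $0$ gives $q_\tau\le q_0$ for $\tau\le\tau_0$, and backward induction from $K$ gives the same for $\tau\ge\tau_0$. By \eqref{U},
\[
U_{\tau-1}\ge c_0U_\tau(1+1/q_0)=\frac{c_0}\omega U_\tau .
\]
Since $U_0^2=\rho_1$ and $\omega<c_0$, the first identity in \eqref{U} now gives $1\le\frac{\rho_1}{c_0}\sum_{\tau\ge0}(\omega/c_0)^{2\tau}$. Therefore
\[
\rho_1\ge(c_0-\omega)(1+\omega/c_0)\ge(c_0-\omega)(1+\omega).
\]
\end{proof}

We can now locate a slow pole.

\begin{theorem}\label{thm:unc}
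Suppose that Assumptions~\ref{ass:graph}--\ref{ass:alpha} hold, and let $\lambda\in(0,1/2)$ be an eigenvalue of $D^{-1}L$. Let $K\ge1$ and $h,w_1,w_2,w_3>0$ be arbitrary. Then, for at least one of the modal initial conditions $(y^0,v_0^0)=(1,0)$ and $(0,1)$, the response $W$ of the unconstrained scheme has a pole in the disk
\[
\mathcal B=\{z\in\mathbb C:\ |z-(1-\lambda)|\le\lambda\}.
\]
In particular, for that initial condition,
\[
\limsup_{k\to\infty}|v_0^k|^{1/k}\ge1-2\lambda .
\]
\end{theorem}

\begin{proof}
We argue by contradiction. We first determine where the roots of $F$ could lie, and then estimate the product of their distances to $\mu$.

Define
\[
g_j=\frac\eta{\eta+\xi_j},\quad z_j=\mu g_j,\quad d_j=\mu-z_j,\quad\kappa_j=z_j-\omega_j,
\]
so that $\mu>z_1>\dots>z_K>0$. Since $s/(s+\xi_j)=g_j(z-\mu)/(z-z_j)$, equations \eqref{F} and \eqref{res} give
\begin{align}
\frac{a(s)}{z-\mu}&=\sum_j\frac{\rho_j\Theta_jg_j}{z-z_j},\label{apf}\\
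F(z)&=(z-1)(z-c_0)+(z-\mu)\sum_j\frac{\rho_jg_j}{\omega_j}\,\frac{z-\omega_j}{z-z_j}.\label{Fpf}
\end{align}
The residue of $F$ at $z_j$ has the sign of $-\kappa_j$.

The function $(1-z)^2/z$ is decreasing on $(0,1)$, and $\xi_j=\eta d_j/z_j$. Hence $\kappa_j>0$ if and only if $(\lambda+d_j)^2/d_j<\eta\Gamma_j$. If $i<j$ and $\kappa_i\le0<\kappa_j$, then Lemma~\ref{lem:mono}(ii) gives $d_j+\lambda^2/d_j<d_i+\lambda^2/d_i$. Because $d_i<d_j$, we conclude that
\begin{equation}\label{key}
i<j,\quad\kappa_i\le0<\kappa_j\quad\Longrightarrow\quad d_id_j<\lambda^2 .
\end{equation}

Let $P(z)=F(z)\prod_j(z-z_j)$, a monic polynomial of degree $K+2$. Assume that $W$ has no pole in $\mathcal B$ for either initial condition. Note that $0\notin\mathcal B$.

\emph{Step 1: roots inside $\mathcal B$.}
For the initial condition $(1,0)$, equations \eqref{W} and \eqref{apf} give $W=-\lambda z^2Q/P$, where $Q$ is a polynomial of degree $K-1$. The residues in \eqref{apf} are positive, so $Q$ has one simple root in each interval $(z_{j+1},z_j)$. Every root of $P$ in $\mathcal B$ must therefore be simple and equal to one of these.

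At such a root, $a=0$ and $F=0$, so $c=z$. For the initial condition $(0,1)$, the bracket in \eqref{W} then equals $(z-1)(\lambda z-\mu mb)$. If $z\in(z_2,z_1)$, then $-s\in(\xi_1,\xi_2)$, and the bracket is nonzero by Lemma~\ref{lem:mono}(iii). This would be a pole of $W$. Thus all roots of $P$ in $\mathcal B$ lie in the intervals $(z_{j+1},z_j)$ with $j\ge2$, at most one in each.

\emph{Step 2: the value at $\mu$.}
We have $F(1)=a(\eta\lambda)>0$, and $F$ has no root in $[\mu,1]$ by Step~1. Hence $F(\mu)=\lambda(c_0-\mu)>0$. Since $c_0<1$,
\begin{equation}\label{Fmu}
1-c_0<\lambda,\qquad 0<F(\mu)<\lambda^2 .
\end{equation}

\emph{Step 3: $\kappa_1\le0$.}
Suppose that $\kappa_1>0$, and let $\bar z=1-2\lambda$. Then $F\to-\infty$ as $z\downarrow z_1$. If $z_1\ge\bar z$, there is a root in $(z_1,\mu)\subset\mathcal B$, contrary to Step~1.

Otherwise, $\omega_1<z_1<\bar z$. By Lemma~\ref{lem:mono}(ii), all terms of the sum in \eqref{Fpf} are positive at $\bar z$. The first one exceeds $\rho_1g_1/\omega_1>\rho_1/\mu$. As $2\mu=1+\bar z$, we get
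\[
F(\bar z)<\frac\lambda\mu\big[(1+\bar z)(c_0-\bar z)-\rho_1\big].
\]
By \eqref{Fmu}, $2(1-c_0)<2\lambda<1-\omega_1$, so Lemma~\ref{lem:first} applies. The function $(1+z)(c_0-z)$ is decreasing for $z\ge0$, and therefore $F(\bar z)<0$. This gives a root in $(\bar z,\mu)$, to the right of $z_1$, again contrary to Step~1.

\emph{Step 4: the product of the distances.}
Let $\Omega$ be the product of $|\mu-z|/\lambda$ over all roots $z$ of $P$, counted with multiplicity. By \eqref{Fmu},
\begin{equation}\label{prod}
\Omega=\frac{P(\mu)}{\lambda^{K+2}}=\frac{F(\mu)}{\lambda^2}\prod_{j=1}^K\frac{d_j}\lambda<\prod_{j=1}^K\frac{d_j}\lambda .
\end{equation}
Let $\mathcal I=\{j:d_j>\lambda\}$. A root in $\mathcal B\cap(z_{j+1},z_j)$ contributes at least $d_j/\lambda$, and such a root can exist only if $j\notin\mathcal I$. By Step~1, the roots in $\mathcal B$ contribute at least $\prod_{j\ge2,\,j\notin\mathcal I}d_j/\lambda$ in total.

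By \eqref{key}, the indices in $\mathcal I$ with $\kappa_j>0$ precede those with $\kappa_j\le0$. Let $J$ be the last index in $\mathcal I$ with $\kappa_J>0$, if there is one. To every other $j\in\mathcal I$ we assign a real root of $P$ that is at most $z_j$, as follows.
\begin{itemize}
\item If $\kappa_j=0$, we take $z_j$ itself.
\item If $\kappa_j\ne0$ and $F$ has a pole to the left of $z_j$, then the nearest such pole has a residue of the same sign. We take a zero of $F$ between the two poles.
\item If $z_j$ is the leftmost pole of $F$, then $\kappa_j<0$. So $F\to-\infty$ as $z\uparrow z_j$, while $F\to+\infty$ as $z\to-\infty$. We take a zero in $(-\infty,z_j)$.
\end{itemize}
The intervals used are disjoint, and $P$ is the reduced numerator of $F$ multiplied by $\prod_{\kappa_j=0}(z-z_j)$. Hence no root is used more often than its multiplicity. The root assigned to $j$ lies outside $\mathcal B$ and contributes at least $d_j/\lambda$. Every remaining root outside $\mathcal B$ contributes more than $1$. Thus
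\[
\Omega\ge\prod_{j\ge2,\ j\notin\mathcal I}\frac{d_j}\lambda\ \prod_{j\in\mathcal I,\ j\ne J}\frac{d_j}\lambda .
\]
If $J$ does not exist, the only factor of \eqref{prod} that can be missing here is $d_1/\lambda$, and it is missing only when it is at most $1$. If $J$ exists, Step~3 and \eqref{key} give $J>1$ and $d_1d_J<\lambda^2$. The missing factors are then $d_1/\lambda$ and $d_J/\lambda$, whose product is less than $1$. Both cases contradict \eqref{prod}.

Hence $W$ has a pole in $\mathcal B$, and its modulus is at least $1-2\lambda$. The last assertion follows from the Cauchy--Hadamard formula and $v_0^{k+1}=v_1^k$.
\end{proof}

Theorem~\ref{thm:unc} concerns the asymptotic rate. The next identity shows that the slow convergence is not confined to a tail of small amplitude. For comparison, the plain averaging rule $\delta_i^k=|\mathcal N_i|^{-1}\sum_{j\in\mathcal N_i}\delta_j^{k-1}$ has accumulated modal error $\sum_{k\ge1}\mu^k=\mu/\lambda$.

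\begin{proposition}\label{prop:sum}
Suppose that Assumptions~\ref{ass:graph}--\ref{ass:alpha} hold. Start a mode $\lambda\in(0,1)$ of the unconstrained scheme from $x_0^0=1$, $v_0^0=0$. Then, for all $K$, $h$, and positive weights,
\[
\sum_{k\ge1}|x_0^k|>\frac{1-\lambda}\lambda+\frac12 .
\]
\end{proposition}

\begin{proof}
We may assume that the sum is finite. Here $W=-\lambda z^2a/((z-\mu)F)$, so $W(1)=-1$. Logarithmic differentiation gives $W'(1)=\mu/\lambda+(1-c)/a$, with $a$ and $c$ evaluated at $\eta\lambda$. Letting $z\downarrow1$ in
\[
\hat x_0=\hat y-\frac{\hat v_0}2=\frac{1+W}{z-1}-\frac W{2z},
\]
we obtain
\[
\sum_{k\ge1}x_0^k=\frac\mu\lambda+\frac12+\frac{1-c(\eta\lambda)}{a(\eta\lambda)} .
\]
The last term is positive because $a(\eta\lambda)>0$ and $c(\eta\lambda)<c_0<1$.
\end{proof}

\subsection{Original Problem}

We now restore the vehicle limits \eqref{limits}.

\begin{theorem}\label{thm:main}
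Suppose that Assumptions~\ref{ass:graph}--\ref{ass:alpha} hold. For every $K\ge1$ and all $h,w_1,w_2,w_3>0$, the constrained and unconstrained schemes have the same convergence factor, and
\[
r_*\ge1-2\lambda_2 .
\]
\end{theorem}

\begin{proof}
Let $r$ be admissible for one of the two schemes, and follow that scheme from small initial data. By \eqref{rate} and
\[
\delta^{k+1}_{i,0}-\delta^k_{i,0}=\tfrac h2(\dot\delta^k_{i,0}+\dot\delta^{k+1}_{i,0}),
\]
the current states $(\delta^k_{i,0},\dot\delta^k_{i,0})$ are $O(\mathcal E_0)$, uniformly in $k$.

Suppose that the two schemes agree before step $k$. By \eqref{shift} and \eqref{opt}, the unconstrained plan of each UAV satisfies
\[
x^\ell=G\bar x^{\ell-1}+O(\mathcal E_0),\qquad 1\le\ell\le k,
\]
where $G=\eta CR(\eta)C^T$ is symmetric with eigenvalues $\eta/(\eta+\xi_j)\in(0,1)$. Taking the largest Euclidean norm over the UAVs, we get $x^k=O(\mathcal E_0)$ with a constant independent of $k$. Since $C$ is invertible, the planned rates and inputs are $O(\mathcal E_0)$ as well. For $\mathcal E_0$ below a threshold independent of $k$, they satisfy \eqref{limits}, and the schemes agree at step $k$. By induction they agree at all steps, so $r$ is admissible for both.

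The inequality is trivial if $\lambda_2\ge1/2$. Otherwise, it follows from Theorem~\ref{thm:unc} with $\lambda=\lambda_2$, after scaling down the initial data.
\end{proof}

For a path with $N\ge5$ vertices, $\lambda_2=1-\cos\frac\pi{N-1}<\frac12$. Every tuning therefore has
\[
r_*\ge1-\frac{\pi^2}{(N-1)^2}.
\]
The time constant is at least of order $N^2$ communication rounds, or $hN^2$ in physical time.

\section{Sharpness}\label{sec:sharp}

In this section, we show that the constant $2$ is optimal, that $K=2$ is the shortest horizon reaching it, and that the bound depends on the plans being unshifted.

By \eqref{shift} and \eqref{opt}, the modal state $(y^k,v^k)$ obeys a linear recursion. Its eigenvalues are the roots of
\begin{equation}\label{det}
\det\begin{bmatrix}z-1&-e_1^T\\[2pt]
\eta(z-\mu)C^T\one&\ zH-e_1e_1^T+\eta(z-\mu)C^TC\end{bmatrix}.
\end{equation}
For $\lambda=0$, the state $(1,0)$ is an eigenvector with eigenvalue $1$. It represents a common offset and does not affect \eqref{rate}. If this eigenvalue is simple and all other eigenvalues of all modes have modulus less than $r<1$, then $r$ is admissible. Throughout this section, $\varepsilon=\eta/4$.

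\subsection{Horizon Two}

\begin{theorem}\label{thm:two}
There is an absolute constant $M_0$ with the following property. Suppose that Assumptions~\ref{ass:graph}--\ref{ass:alpha} hold and $K=2$. For every $h>0$, there are positive weights, depending only on $h$ and $\lambda_2$, such that
\[
r_*\le1-2\lambda_2+M_0\lambda_2^2 .
\]
\end{theorem}

\begin{proof}
Since $r_*\le1$, it suffices to consider $\lambda_2$ below an absolute constant. We first set $m=0$. Then \eqref{det} equals
\[
z(z-1)^2+\varepsilon(z-\mu)(11z^2-4z+1)+\varepsilon^2(z-\mu)^2(z+1).
\]
All estimates below are uniform in $\lambda\in[0,2]$ as $\varepsilon\to0$.

The simple root at the origin moves to a real root $z_\circ=\varepsilon\mu+O(\varepsilon^2)$. Let $z_\pm$ be the other two roots. Vieta's formulas give $z_++z_-=2+O(\varepsilon)$ and
\[
\begin{split}
\varpi:=z_+z_-&=\frac{1+\varepsilon(1+4\mu)}{1+11\varepsilon}-2\varepsilon\mu+O(\varepsilon^2)\\
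&=1-2(4+\lambda)\varepsilon+O(\varepsilon^2).
\end{split}
\]
The polynomial equals $8\varepsilon\lambda+2\varepsilon^2\lambda^2$ at $z=1$, so
\[
(1-z_+)(1-z_-)=8\varepsilon\lambda\,(1+O(\varepsilon)).
\]
Since their sum is positive, $z_\pm$ are nonreal exactly when this quantity exceeds $(1-\sqrt\varpi)^2=(4+\lambda)^2\varepsilon^2(1+O(\varepsilon))$. For an absolute constant $M_1>0$, it is therefore sufficient that
\[
\varepsilon(1+M_1\varepsilon)<\frac{8\lambda}{(4+\lambda)^2}.
\]
The right-hand side is increasing on $[0,2]$ and is at least $\lambda/2-\lambda^2/4$. Thus the inequality holds for all $\lambda\in[\lambda_2,2]$ if
\[
\varepsilon=\tfrac12\lambda_2-(1+M_1)\lambda_2^2 .
\]
For these $\lambda$, we get $|z_\pm|=\sqrt\varpi\le1-2\lambda_2+O(\lambda_2^2)$. For $\lambda=0$, the roots are $1$, $\varpi$, and $z_\circ$, and the last two obey the same bound.

Finally, choose $m>0$ so small that, for all $\lambda\in[0,2]$, the roots move by less than $\lambda_2^2$. The root $1$ of the mode $\lambda=0$ persists and remains simple, which completes the proof.
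\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:two} give, uniformly over all networks satisfying Assumption~\ref{ass:graph},
\[
\inf_{K,h,w_1,w_2,w_3}r_*=1-2\lambda_2+O(\lambda_2^2).
\]

\subsection{Horizon One}

For the horizon analyzed in \cite{source}, the largest Laplacian eigenvalue imposes a further restriction.

\begin{proposition}\label{prop:one}
Suppose that Assumptions~\ref{ass:graph}--\ref{ass:alpha} hold and $K=1$. Then, for all $h,w_1,w_2,w_3>0$,
\[
r_*\ge1-\frac{4\lambda_2}{2+\lambda_N}>1-\frac43\lambda_2 .
\]
\end{proposition}

\begin{proof}
For $K=1$, the determinant \eqref{det} equals
\[
(z-1)^2+mz(z-1)+\varepsilon(z-\mu)(z+1).
\]
Let $r=1-\vartheta$ be admissible. The modal initial state is now arbitrary, and \eqref{rate} controls the whole modal state when $\lambda>0$. So both roots have modulus at most $r$ in every such mode.

For $\lambda=\lambda_2$, the polynomial is therefore nonnegative at $r$. For $\lambda=\lambda_N$, the product $(1-\varepsilon\mu)/(1+m+\varepsilon)$ of its roots is at most $r^2$. These two facts imply
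\begin{align*}
\vartheta(\vartheta-mr)&\ge\varepsilon(\vartheta-\lambda_2)(1+r),\\
(1+r)(\vartheta-mr)&\le\varepsilon(r^2+1-\lambda_N).
\end{align*}
Eliminating $\vartheta-mr$ gives
\[
\vartheta(2+\lambda_N-2\vartheta)\le\lambda_2(2-\vartheta)^2 .
\]
Since $\lambda_N>1$ and $0<\vartheta<1$, the left-hand side is at least $\vartheta(2+\lambda_N)(1-\frac23\vartheta)$, and the right-hand side is at most $4\lambda_2(1-\frac23\vartheta)$. Hence $\vartheta\le4\lambda_2/(2+\lambda_N)$.
\end{proof}

\subsection{Extrapolated Messages}

In \eqref{cost}, the value $\delta^k_{i,\tau}$ refers to time $(k+\tau)h$, while $\delta^{k-1}_{j,\tau}$ refers to time $(k+\tau-1)h$. Once this offset is compensated, the inertia of the double integrator provides the classical momentum acceleration \cite{polyak,MGS,OCR}.

\begin{proposition}\label{prop:fix}
Suppose that Assumptions~\ref{ass:graph}--\ref{ass:alpha} hold, $\lambda_2\le1$, and $K=1$. Replace $\delta^{k-1}_{j,1}$ in \eqref{cost} by $\delta^{k-1}_{j,1}+h\dot\delta^{k-1}_{j,1}$, and choose the weights so that $\eta=\frac43$ and $m=\frac43\sqrt{\lambda_2}$. Then the modified scheme satisfies
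\[
r_*\le\big(1+\sqrt{\lambda_2}\big)^{-1/2}.
\]
\end{proposition}

\begin{proof}
In \eqref{opt}, we now have $\bar x^{k-1}=\mu(x^{k-1}+v^{k-1})$. The characteristic polynomial becomes
\[
(1+\varepsilon)(z-1)^2+mz(z-1)+\varepsilon\lambda(3z-1).
\]
With $\sigma=\sqrt{\lambda_2}$, it is proportional to
\[
(1+\sigma)z^2-\big(2+\sigma-\tfrac34\lambda\big)z+1-\tfrac14\lambda .
\]
The discriminant $\sigma^2-2\lambda-\frac12\sigma\lambda+\frac9{16}\lambda^2$ is convex in $\lambda$ and negative at $\lambda_2$ and at $2$. Hence, for $\lambda\in[\lambda_2,2]$, the roots are nonreal and $|z|^2\le1/(1+\sigma)$. For $\lambda=0$, they are $1$ and $1/(1+\sigma)$. The rates and inputs are thus $O(\mathcal E_0)$, so \eqref{limits} is inactive for small initial data.
\end{proof}

On a path, the modified scheme has a time constant of $O(N)$ rounds, with one transmitted scalar per UAV and round.

\section{Conclusion and Future Work}

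We determined, to first order in the spectral gap, the best convergence factor of the DMPC scheme of \cite{source} on fixed, undirected, connected networks. No horizon, sampling period, or choice of positive weights gives a factor below $1-2\lambda_2$, and horizon two reaches this value up to $O(\lambda_2^2)$. When $\lambda_2$ is small, extrapolating the transmitted value improves the order of the best rate, whereas lengthening the horizon does not.

Open questions include the exact optimum when $\lambda_2$ is not small, the effect of weights that vary along the horizon or across the fleet, and the best rate of the extrapolated scheme for $K>1$.

\end{document}
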